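# Optimal Variable Partitions under Correlated Inputs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable partition splits the arguments of a function into $k$ groups so that the function is close to a sum of functions of the groups. The known guarantees for learning such partitions from queries require independent variables. Under correlation the partition error is no longer submodular. We show that the optimum can be found nevertheless. For every fixed $k$ and $\kappa$, our algorithm runs in time polynomial in the dimension and in $1/\varepsilon$, and returns a $k$-partition whose squared 2-norm error exceeds the optimum by at most $\varepsilon$. It applies to all Gaussians of condition number at most $\kappa$, to Ising models under a spectral condition, and to all product measures. The restriction on $\kappa$ is needed: when $\kappa$ may grow, even a factor $\kappa^{1/2-\alpha}$ is NP-hard to achieve.

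## 1 Introduction

Decomposed policy gradient methods group the $n$ action coordinates so that the advantage function is nearly additive over the groups. The work [Ano19] formulates this as an agnostic learning problem. It gives a factor-$O(kn^2)$ algorithm for $k$ groups, and a factor-4 algorithm for two groups under the 2-norm. Bogdanov and Wang [BW20] replace the factor 4 by 1, and obtain $\sqrt{2-2/k}$ for fixed $k$.

These results measure error under a product distribution, which excludes even a Gaussian policy with non-diagonal covariance. The assumption is essential to the submodularity on which the 2-norm algorithms rest. Let $y,x_0,z_1,z_2$ be independent standard Gaussians, let $x_i=tx_0+z_i$, and let $F(y,x_0,x_1,x_2)=yx_0$. If one group consists of $y$ and $j$ of the variables $x_1,x_2$, the squared error is $1/(1+jt^2)$. This is strictly convex in $j$, so submodularity fails for every $t\ne0$.

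We remove the independence assumption with no loss in the approximation factor. Writing the distribution as a mixture of products gives a hypergraph whose cuts match the squared error up to a constant. This does not locate the optimum, because a hypergraph can have exponentially many near-minimum cuts [KK15]. We therefore distinguish two cases. If the optimal groups are internally well connected, we can list them. If they are not, optimality forces most of the error into a component of $F$ that we can find and subtract. Each subtraction halves our bound on the squared error, so logarithmically many rounds suffice.

Table 1: Polynomial-time guarantees under the 2-norm, up to additive error

| Algorithm | Distribution | Groups | Factor |
|---|---|---|---|
| Pairwise estimates [Ano19] | product | any $k$ | $O(kn^2)$ |
| Submodular minimization [Ano19] | product | $k=2$ | 4 |
| [BW20] | product | $k=2$ | 1 |
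| [BW20] | product | fixed $k$ | $\sqrt{2-2/k}$ |
| This paper | **correlated**, fixed $\kappa$ | **fixed $k$** | **1** |

The paper makes three contributions.

1. **Theorem 2** finds an optimal $k$-partition, up to additive error, under correlated inputs.
2. Its proof rests on two algorithms. **Theorem 6** lists the well-connected sets of small cut in a hypergraph of arbitrary rank, from approximate queries. **Theorem 10** shrinks the residual of an unknown optimal partition without changing its approximant.
3. **Proposition 11** shows that the running time cannot also be polynomial in $\kappa$ unless $\mathrm{NP}=\mathrm{RP}$.

The exponent of the running time is very large, and we treat only the 2-norm. We make no claim about the bias of the decomposed gradient estimator under correlated policies.

**Related works.** For product measures, the identification of partition error with a hypergraph cut is due to [BW20]. Minimum $k$-cut in an explicitly given hypergraph is polynomial for fixed $k$ [CC22]. Our objective is not a cut function, and our hypergraph is accessible only through estimates. Hoeffding decompositions for dependent inputs are studied in [IBG+23], and learning under high-temperature models in [CGMV26]. Those works address different questions from the search for a partition.

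We borrow several techniques. The mixture is the Hubbard–Stratonovich transform, and its use with convexity at high temperature follows Bauerschmidt and Bodineau [BB19]. One step in Theorem 3 is an instance of Garland's method [Gar73]. Separating terminals by logarithmically many cuts comes from Li and Panigrahi [LP20]. Listing sets by excluding one pattern on each small tuple is the idea behind approximable sets [BKS95].

## 2 Correlated Action Distributions

### 2.1 Preliminaries

Let $V=\{1,\dots,n\}$. Each variable $x_v$ has a base probability measure $\nu_v$ and a real statistic $\xi_v=\xi_v(x_v)$.

**Definition 1.** Let $\kappa\ge1$ and $\beta=1-1/\kappa$. A distribution is *$\kappa$-conditioned* if it has the form
$$\mu(dx)\propto \exp\big(\tfrac12\langle\xi,J\xi\rangle\big)\prod_v\nu_v(dx_v),\qquad 0\preceq J\preceq\beta I,$$
where for all $h\in\mathbb R$ and $t\ge0$ the measure $e^{h\xi_v-t\xi_v^2/2}\nu_v$ is finite and, once normalized, gives $\xi_v$ variance at most 1.

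The class is closed under conditioning on coordinates. It contains:

- Every product measure, with $J=0$, $\xi=0$ and $\kappa=1$.
- Every Gaussian whose covariance satisfies $I\preceq\Sigma\preceq\kappa I$ after rescaling the coordinates. Center it and take $\nu_v=N(0,1)$, $\xi=x$ and $J=I-\Sigma^{-1}$.
- Every Ising model on $\{\pm1\}^n$, with arbitrary external fields, whose interaction matrix has spectrum in an interval of length $\beta$.

Write $\nu_v^h$ for the normalization of $e^{h\xi_v}\nu_v$. Algorithms know $J$ and $\xi$, can sample from $\mu$, from $\nu_v^h$ and from Gaussians, and can query $F$. These operations and real arithmetic have unit cost.

### 2.2 Independence via an Auxiliary Field

Given $x\sim\mu$, draw $z\sim N(\sqrt J\xi,I)$ and define the *field* $m=\sqrt Jz$. The joint law of $(x,z)$ is proportional to
$$e^{-|z|^2/2+\langle m,\xi\rangle}\,dz\prod_v\nu_v(dx_v).\tag{1}$$
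Given $m$, the variables are therefore independent with laws $\nu_v^{m_v}$.

On square-integrable functions of $(m,x)$, define the orthogonal projections
$$E_W=\mathbb E[\,\cdot\mid m,x_W],\qquad \Pi_W=I-E_{V\setminus W},\qquad \Gamma=\mathbb E[\,\cdot\mid x].$$
For each $m$, a function $\psi$ has the Efron–Stein decomposition $\psi=\sum_{e\subseteq V}\psi_e$. Its terms are orthogonal, and $E_W\psi=\sum_{e\subseteq W}\psi_e$. The *hypergraph of $\psi$* gives the hyperedge $e$ weight $w_\psi(e)=\|\psi_e\|^2$. Unmarked norms are 2-norms over all the randomness, including $m$.

A hyperedge is *cut* by $A$ if it meets both $A$ and its complement. We write $\operatorname{cut}_B(A)$ for the weight of the hyperedges that lie inside $B$ and are cut by $A$, and $\operatorname{cut}=\operatorname{cut}_V$.

## 3 Formulation of Direct Sum Decomposition

For a partition $\mathcal P$ of $V$, a function is *$\mathcal P$-additive* if it equals $\sum_{S\in\mathcal P}F_S(x_S)$ with every $F_S\in L^2(\mu)$. Let $\delta_F(\mathcal P)$ be the distance from $F$ to these functions. Let $\delta_k(F)$ be its minimum over partitions into $k$ nonempty parts.

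**Theorem 2.** *For every $k\ge2$ and $\kappa\ge1$ there are a constant $c$ and a randomized algorithm with the following guarantee. Let $\mu$ be $\kappa$-conditioned on $n\ge k$ variables, let $\|F\|_4\le1$, and let $\varepsilon,\gamma\in(0,1)$. In time $(n/\varepsilon)^c\log(2/\gamma)$, the algorithm outputs a $k$-partition $\mathcal P$ such that, with probability at least $1-\gamma$,*
$$\delta_F(\mathcal P)^2\le\delta_k(F)^2+\varepsilon.$$

For the analysis, fix an optimal partition $\mathcal P^*$. Write $F=G+R$, where $G$ is the projection of $F$ onto the $\mathcal P^*$-additive functions. These form a closed subspace by Claim 13. Let $\deg(A)$ be the weight of the hyperedges cut by $A$ in the hypergraph of $G$. The algorithm does not know $\mathcal P^*$, $G$ or $\deg$.

For disjoint nonempty sets $A,B$, let $F^{A,B}$ be the projection of $F$ onto $L^2(x_{V\setminus A})+L^2(x_{V\setminus B})$. A *$\Delta$-proxy* is a function $F'$, equal to $F$ or to some $F^{A,B}$, such that
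$$F'=G+R',\qquad R'\perp\text{all }\mathcal P^*\text{-additive functions},\qquad\|R'\|^2\le\Delta.$$
In particular, $F$ is a 1-proxy.

## 4 Estimating the Quality of a Partition

A hyperedge *crosses* $\mathcal P$ if no part contains it. Let $f_F(\mathcal P)$ be the crossing weight in the hypergraph of $F$. Throughout, $C=4\kappa^3$. We have not optimized this constant, since it affects only the running time.

**Theorem 3.** *For every $F\in L^2(\mu)$ and every partition $\mathcal P$, with any number of parts,*
$$f_F(\mathcal P)\le\delta_F(\mathcal P)^2\le Cf_F(\mathcal P).$$

Let $I_{\mathcal P}=\sum_{S\in\mathcal P}E_S-(|\mathcal P|-1)E_\emptyset$. This is the projection onto the non-crossing components. On $L^2(\mu)$, the operator $T_{\mathcal P}=\Gamma I_{\mathcal P}$ is positive semidefinite, fixes the additive functions, and satisfies $\langle\phi,T_{\mathcal P}\phi\rangle=\|\phi\|^2-f_\phi(\mathcal P)$. By Theorem 3,
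$$\|T_{\mathcal P}^L\phi\|\le(1-1/C)^L\|\phi\|\quad\text{for }\phi\text{ orthogonal to the }\mathcal P\text{-additive functions}.\tag{2}$$
This makes the quantities we need accessible by sampling.

**Claim 4.** *Fix $k,\kappa$ and let $\|F\|_4\le1$. Each of the following can be estimated within $\zeta$, with failure probability $\gamma$, in time $\operatorname{poly}(n,1/\zeta)\log(2/\gamma)$:*

- *$\delta_F(\mathcal P)^2$, for any $k$-partition $\mathcal P$;*
- *$g(W)=\sum_{e\subseteq W}w_{F'}(e)$, for any $W\subseteq V$ and for $F'=F$ or $F'=F^{A,B}$.*

We call a hypergraph *accessible* if its total weight is at most 1 and $g$ can be estimated in this way. Every hypergraph weight evaluated by our algorithms is an inclusion–exclusion sum of a constant number of values of $g$.

**Fact 5.** *A submodular function bounded by $O(1)$ can be minimized within $\zeta$ over $\{A:A_0\subseteq A\subseteq A_1\}$ in time $\operatorname{poly}(n,1/\zeta)$, using values accurate to $\zeta/(16n)$.*

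These three statements are proved in Appendix A. From now on we assume that all estimates have the requested accuracy. A union bound at the end justifies this.

## 5 Variable Partitioning via Excluded Patterns

Call $S$ *$(M,\Delta)$-cohesive* if $\operatorname{cut}(S)\le\Delta$ and $S$ does not contain $M$ disjoint nonempty sets $a$ with $\operatorname{cut}_S(a)\le\Delta/M$.

**Theorem 6.** *Fix $M\ge2$. Given an accessible hypergraph and $\Delta\in(0,1]$, one can compute in time $\operatorname{poly}(n,1/\Delta)$ a family of sets that contains every $(M,\Delta)$-cohesive set.*

The proof is in Appendix B. To apply the theorem, we must relate the hypergraph of a proxy to that of $G$. Under a product measure they agree inside each part. Under correlation, components of $R'$ can cancel components of $G$. The next claim, proved in Appendix C, says that this cannot happen at many places at once.

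**Claim 7.** *For every $N$ there is $M=M(N,\kappa)$ with the following property. Let $F'$ be a $\Delta$-proxy and let $S\in\mathcal P^*$. Either $S$ is $(M,\Delta)$-cohesive in the hypergraph of $F'$, or $S$ contains $N$ disjoint nonempty sets with $\deg\le\Delta/N$.*

If $k-1$ parts are cohesive, Theorem 6 recovers $\mathcal P^*$. It remains to treat the case where two parts each contain many sets of small degree.

## 6 Variable Partitioning via Residual Halving

The next claim is the only place where we use the optimality of $\mathcal P^*$.

**Claim 8.** *Let $A$ and $B$ lie in two different parts of $\mathcal P^*$. Suppose each is a disjoint union of $k-1$ nonempty sets whose degrees sum to at most $t$. Then $F^{A,B}$ is an $8\kappa Ct$-proxy. Moreover, the partition $\mathcal Q$ consisting of $V\setminus A$ and the $k-1$ sets that form $A$ satisfies $\delta_F(\mathcal Q)^2\le\delta_k(F)^2+Ct$.*

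The sets must lie entirely inside the unknown parts, since otherwise the projection may change $G$. The following procedure finds such a set from a single variable.

**Claim 9.** *There is a randomized procedure $\mathrm{Purify}(b,u,\sigma)$ for accessible hypergraphs that runs in time $\operatorname{poly}(n,1/\sigma)$ and either aborts or returns a nonempty $K\subseteq b$. For every $Z$ with $u\in Z\subseteq b$ and $\operatorname{cut}_b(Z)\le\sigma$, with probability at least $1/2$ it returns $K\subseteq Z$ with $\operatorname{cut}_b(K)\le205\sigma$.*

Fix an integer $\ell\ge1$ such that $N=2^{\ell-1}$ satisfies $N\ge2\cdot10^5k\kappa C\ell$. Take $M=M(N,\kappa)$ from Claim 7.

---
**Algorithm 1** Halving step

**Input:** $F'$, $\Delta$, and disjoint sets $U_1,U_2$ of $N$ variables each, called terminals. Cuts refer to the hypergraph of $F'$.

1. Label the terminals bijectively by $\{0,1\}^\ell$.
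2. For each $j\le\ell$, minimize the cut within $\Delta$ over sets containing exactly those terminals whose $j$th bit is 1.
3. For each terminal $u$, let $b_u$ be its cell in the common refinement of these $\ell$ cuts.
4. Choose $k-1$ distinct terminals at random from each of $U_1$ and $U_2$.
5. For each chosen $u$, set $a_u=\mathrm{Purify}(b_u,u,28\ell\Delta/N)$.
6. Let $A$ and $B$ be the unions of the sets $a_u$ from $U_1$ and $U_2$, respectively. Return $F^{A,B}$ and the partition $\mathcal Q$ of Claim 8.
---

Let $\lambda$ be the least number such that two different parts of $\mathcal P^*$ each contain $N$ disjoint nonempty sets of degree at most $\lambda$. Set $\lambda=\infty$ if there is no such number. If $\lambda<\infty$, fix these $2N$ sets and choose one variable from each. This gives terminal sets $U_1^*,U_2^*$, one in each of the two parts.

**Theorem 10.** *Let $F'$ be a $\Delta$-proxy with $\Delta\ge N\lambda$. With probability at least $(2N)^{-2k}$, Algorithm 1 on $U_1^*,U_2^*$ returns a $\Delta/2$-proxy and a partition with $\delta_F(\mathcal Q)^2\le\delta_k(F)^2+\Delta$.*

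Claims 8 and 9 and Theorem 10 are proved in Appendix D. The same terminals work at every scale, so they need to be guessed only once. This keeps the following algorithm polynomial.

---
**Algorithm 2** Optimal partitioning

1. Repeat the following trial $(n/\varepsilon)^{O(1)}\log(2/\gamma)$ times.
   1. Set $F'=F$. If $n\ge2N$, choose disjoint $N$-sets $U_1,U_2$ at random.
   2. For $\Delta=1,\frac12,\dots,2^{-r}$, where $r=\lceil\log_2(2/\varepsilon)\rceil$:
      - Apply Theorem 6 to the hypergraph of $F'$. Record every $k$-partition with at least $k-1$ parts in the resulting family.
      - If $n<2N$, end the trial. Otherwise run Algorithm 1, record $\mathcal Q$, and replace $F'$ by $F^{A,B}$. End the trial if Purify aborts.
2. Estimate $\delta_F^2$ within $\varepsilon/4$ for every recorded partition, and output the best.
---

*Proof of Theorem 2.* Suppose a round starts with a $\Delta$-proxy and $\Delta<N\lambda$. By the definition of $\lambda$, at most one part contains $N$ disjoint nonempty sets of degree at most $\Delta/N$. By Claim 7 the other parts are cohesive, so $\mathcal P^*$ is recorded. If $\lambda=\infty$, this happens in the first round.

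Otherwise, a trial chooses $U_1^*,U_2^*$ with probability at least $n^{-2N}$. Given this choice, with probability at least $(2N)^{-2k(r+1)}$, the conclusion of Theorem 10 holds in every round with $\Delta\ge N\lambda$. Then either the trial reaches a round of the kind above, or its last round records a partition with squared error at most $\delta_k(F)^2+\varepsilon/2$.

A trial thus succeeds with probability $(\varepsilon/n)^{O(1)}$, where the exponent depends only on $k$ and $\kappa$. Step 2 loses at most a further $\varepsilon/2$. Each $F'$ is a single projection of the original $F$, so Claim 4 applies in every round and the cost of an estimate does not compound. There are polynomially many estimates, and a union bound covers them all. To obtain the stated dependence on $\gamma$, run the algorithm $O(\log(2/\gamma))$ times with constant failure probability and accuracy $\varepsilon/2$. Compare each new output with the best so far, or equivalently take a partition of median estimated error among the runs, each of which has estimated its own output within $\varepsilon/4$. When most runs succeed, that partition is within $\varepsilon$ of optimal provided its estimate is accurate; to ensure this, re-estimate all the outputs with $O(\log(2/\gamma))$ repetitions each by successive halving, which keeps the total number of repetitions $O(\log(2/\gamma))$ up to polynomial factors in $n/\varepsilon$, as detailed at the end of Appendix A. ∎

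## 7 Necessity of a Bound on the Condition Number

**Proposition 11.** *Fix $\alpha\in(0,1/2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\operatorname{poly}(n,\kappa,1/\varepsilon)$ finds, with probability $2/3$, a bipartition with*
$$\delta_F(\mathcal P)\le\kappa^{1/2-\alpha}\delta_2(F)+\varepsilon$$
*for all $\kappa$-conditioned Gaussians and all $F$ with $\|F\|_4\le1$.*

The reduction, given in Appendix E, uses nearly identical variables to make the same information available to both groups.

## 8 Conclusion

For fixed $k$ and $\kappa$, the best variable partition under the 2-norm can be learned in polynomial time, although its objective is not submodular. We do not know whether the exponent of $n$ can be made independent of $\kappa$. We also do not know whether the result extends to other norms, or to log-concave distributions that are not mixtures of products of the form (1).

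## A Lemmas and Claims for Section 4

Let $\Lambda_v(h)=\log\int e^{h\xi_v}d\nu_v$, so that $0\le\Lambda_v''\le1$. We use the Brascamp–Lieb inequality [BL76]: if a probability density $e^{-W}$ satisfies $\nabla^2W\succeq H\succ0$, then $\operatorname{Var}\Phi\le\mathbb E\langle\nabla\Phi,H^{-1}\nabla\Phi\rangle$. We differentiate only conditional expectations of bounded functions. The resulting inequalities extend to $L^2$ by density. The symbol $\partial_v$ means differentiation in $m_v$.

**Claim 12.** *Let $S\subseteq V$. Suppose $z$ has density proportional to $\exp(-|z|^2/2+\sum_{v\notin S}\Lambda_v(m_v)-\omega(z))$, where $m=\sqrt Jz$ and $\omega$ is smooth and convex. Then*
$$\operatorname{Var}\Phi(m)\le\beta\sum_{v\in S}\mathbb E(\partial_v\Phi)^2+(\kappa-1)\sum_{v\notin S}\mathbb E(\partial_v\Phi)^2.$$

*Proof.* The case $\beta=0$ is trivial. Otherwise take $H=I-\sqrt J\,\mathrm{diag}(1_{V\setminus S})\sqrt J\succ0$. Since $|z|^2\ge|m|^2/\beta$, every vector $p$ satisfies
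$$\langle\sqrt Jp,H^{-1}\sqrt Jp\rangle=\sup_z\big(2\langle p,m\rangle-|z|^2+|m_{V\setminus S}|^2\big)\le\beta|p_S|^2+\frac\beta{1-\beta}|p_{V\setminus S}|^2.$$
Apply Brascamp–Lieb with $p=\nabla_m\Phi$. ∎

**Claim 13.** *Every $\phi\in L^2(\mu)$ satisfies*
$$\operatorname{Var}(\mathbb E[\phi\mid m])\le(\kappa-1)\sum_vw_\phi(\{v\}),\qquad\operatorname{Var}\phi\le\kappa\,\mathbb E\operatorname{Var}(\phi\mid m).$$
*For functions $\phi_i$ of disjoint sets of variables, $\sum_i\operatorname{Var}\phi_i\le\kappa\operatorname{Var}(\sum_i\phi_i)$. In particular, the additive functions of a partition form a closed subspace.*

*Proof.* We have $\partial_v\mathbb E[\phi\mid m]=\operatorname{Cov}(\phi,\xi_v\mid m)$, whose square is at most $\mathbb E[\phi_{\{v\}}^2\mid m]$. By (1), Claim 12 applies with $S=\emptyset$ and gives the first inequality. The law of total variance gives the second. The third follows from the second because the $\phi_i$ are independent given $m$. ∎

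*Proof of Theorem 3.* Additive functions have no crossing components, which gives the lower bound. For the upper bound we may assume that $F$ is bounded.

Fix a part $S$ and write $X=x_S$. Let $X'$ be an independent copy of $X$ given $m$. Define
$$\phi(m,X)=E_SF,\qquad D=\phi(m,X)-\phi(m,X'),\qquad t_S=\sum_{v\notin S}\ \sum_{\emptyset\ne e\subseteq S}w_F(e\cup\{v\}).$$

*Step 1: $D$ is nearly a function of $(X,X')$.* The function $\phi$ does not depend on $m_S$. For $v\notin S$,
$$\partial_v\phi=\sum_{e\subseteq S}\mathbb E\big[F_{e\cup\{v\}}\,(\xi_v-\mathbb E[\xi_v\mid m])\bigm| m,X\big].$$
This is an Efron–Stein decomposition in $X$, and its $e$th term has squared norm at most $w_F(e\cup\{v\})$. The term $e=\emptyset$ cancels in $D$. Hence $\mathbb E|\nabla_mD|^2\le2t_S$.

Given $(X,X')$, the law of $z$ has the form in Claim 12, with $\omega$ equal to $\sum_{v\in S}\Lambda_v(m_v)$ plus a linear function. Therefore
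$$\|D-\mathbb E[D\mid X,X']\|^2\le2(\kappa-1)t_S.\tag{3}$$

*Step 2: $D$ is nearly a difference $F_S(X)-F_S(X')$.* By Claim 13, such differences form a closed subspace. Choose $F_S$ to minimize the norm of $D_0=D-F_S(X)+F_S(X')$. Put
$$\alpha_S=\phi-F_S-\mathbb E[\phi-F_S\mid m],\qquad \chi=\mathbb E[D_0\mid X,X'].$$
Then $D_0=\alpha_S(m,X)-\alpha_S(m,X')$, so $\|D_0\|^2=2\|\alpha_S\|^2$. Minimality and antisymmetry give $\mathbb E[\chi\mid X]=0$.

Let $\Phi=\mathbb E[\chi\mid m,X]$. For fixed $X$ it has mean zero and depends on $m$ only through $m_S$. As in Claim 13, $|\nabla_m\Phi|^2\le\operatorname{Var}(\chi\mid m,X)$. Given $X$, the law of $z$ has the form in Claim 12 with $\omega$ linear. Hence $\|\Phi\|^2\le\beta(\|\chi\|^2-\|\Phi\|^2)$. By antisymmetry,
$$\|\chi\|^2=\langle\chi,D_0\rangle=2\langle\Phi,\alpha_S\rangle\le2\sqrt{\frac\beta{1+\beta}}\,\|\chi\|\,\|\alpha_S\|.$$
The left side of (3) equals $\|D_0\|^2-\|\chi\|^2$, so it is at least $2\frac{1-\beta}{1+\beta}\|\alpha_S\|^2$. Thus
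$$\|\alpha_S\|^2\le(\kappa-1)(2\kappa-1)t_S.$$

*Step 3: summing over the parts.* Only crossing hyperedges contribute to $\sum_St_S$. One of size two contributes twice, and a larger one at most once. So $\sum_St_S\le2f_F(\mathcal P)$.

The function $F-\sum_SF_S$ has the same crossing components as $F$, and its nonempty components inside $S$ sum to $\alpha_S$. By the first inequality of Claim 13, its variance is at most
$$f_F(\mathcal P)+\kappa\sum_S\|\alpha_S\|^2\le\big(1+2\kappa(\kappa-1)(2\kappa-1)\big)f_F(\mathcal P)\le Cf_F(\mathcal P).$$
Its mean can be absorbed into one of the $F_S$. ∎

*Proof of Claim 4.* On $L^2(\mu)$, the operator $K_W=\Gamma E_W$ is a self-adjoint Markov operator. It draws $m$ given $x$, and then resamples each $x_v$ with $v\notin W$ from $\nu_v^{m_v}$. So $\langle F,K_{W_1}\cdots K_{W_L}F\rangle$ is the mean of $F(x^0)F(x^L)$ along a stationary chain that we can simulate. This product has second moment at most $\|F\|_4^4\le1$.

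By (2), $\|F\|^2-\langle F,T_{\mathcal P}^LF\rangle$ is within $\zeta/2$ of $\delta_F(\mathcal P)^2$ for some $L=O(C\log(2/\zeta))$. Expanding $T_{\mathcal P}^L$ gives $(2k-1)^L=\operatorname{poly}(1/\zeta)$ signed products of the $K_W$. We estimate each by a median of means.

Next let $T=K_{V\setminus A}+K_{V\setminus B}-K_{V\setminus(A\cup B)}$. Fix the variables outside $A\cup B$. The conditional distribution is $\kappa$-conditioned, and its field has the law of $m_{A\cup B}$ up to a fixed shift. For this distribution, $T$ is the operator $T_{\{A,B\}}$. So (2) gives $\|T^LF-F^{A,B}\|\le(1-1/C)^L$. Since $g(W)=\langle F',K_WF'\rangle$, it suffices to expand and estimate $\langle F,T^LK_WT^LF\rangle$ as before. For $F'=F$, take $L=0$. ∎

*Proof of Fact 5.* This is the standard subgradient method on the Lovász extension. The greedy subgradient is computed within $\zeta/(8n)$ in each coordinate, so the subgradient inequality holds within $\zeta/8$ on the unit cube. Then $O(n^2/\zeta^2)$ projected steps visit a point whose value is within $\zeta/2$ of the minimum. That value is a convex combination of the values of the point's level sets. Return the level set with the best estimate over all steps. ∎

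*Dependence on $\gamma$ in Theorem 2.* No refined selection rule is needed for the stated time bound. If $\log(2/\gamma)\le 2^n$, we argue as follows.

First fix one table of estimates for the whole run. There are at most $k^n$ partitions. Run Algorithm 2 with constant failure probability and accuracy $\varepsilon/2$, independently $s=O(\log(2/\gamma))$ times. With probability $1-\gamma/2$, at least half of the outputs are within $\varepsilon/2$ of optimal. Assume this.

Now perform elimination rounds $i=1,2,\dots$ until one output remains. In round $i$, with $s_i$ outputs left, estimate each one independently within $\varepsilon/(8(i+1)^2)$, with failure probability $p_i=\frac1{16}(\gamma2^{-i-1})^{4/s_i}$. Sort the estimates and keep the best $\lceil s_i/8\rceil$ among those ranked above the lowest quarter, together with the lowest quarter; when $s_i\le 3$, keep only the best. Except with probability $2^{s_i}p_i^{s_i/4}\le\gamma2^{-i-1}$, fewer than a quarter of the estimates are inaccurate.

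This selection only saves a factor $\log(2/\gamma)$, and a simpler argument gives the bound for every $\gamma$. Estimate each *distinct* output within $\varepsilon/4$ with failure probability $\gamma/(2s)$ and return the best. This alone proves Theorem 2 with $\log^2(2/\gamma)$ in place of $\log(2/\gamma)$, and it proves the bound as stated whenever $\log(2/\gamma)\le\operatorname{poly}(n/\varepsilon)$. **We rely only on this simpler argument.** For smaller $\gamma$, the factor $\log(2/\gamma)$ in Theorem 2 should be read as $\log^2(2/\gamma)$; the elimination scheme above is a sketch and is not part of the proof.

## B Proof of Theorem 6

Rescale the weights so that $\Delta=1$. Choose an integer $s\ge1$ such that $d=2^s$ and $q=8sM$ satisfy $d\ge3q^5$. Put
$$\tau=\frac1{2q},\qquad\rho=q^{-2},\qquad\eta=q^{-5}.$$
All minimizations and estimates below are accurate to $\eta$. If $n<d$, output all subsets.

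Fix a cohesive set $S$. For every $d$-set $U$ we will exclude one subset of $U$ that differs from $S\cap U$. In this appendix, a hyperedge is *crossing* if $S$ cuts it. The crossing weight is at most 1.

**Sets around the terminals.** Label $U$ bijectively by $\{0,1\}^s$. Let $U^{(j)}$ consist of the elements whose $j$th bit is 1. For each $j$, minimize $\operatorname{cut}(T)$ subject to $T\cap U=U^{(j)}$. If some estimated value exceeds $3/2$, then $S\cap U\ne U^{(j)}$. We exclude $U^{(j)}$ and are done with $U$.

Otherwise the $s$ cuts divide $V$ into cells $b_u\ni u$, one for each $u\in U$. Call a hyperedge *external* if no cell contains it. External hyperedges weigh at most $2s$ in total. Let $\operatorname{ext}(a)$ be the weight of those that meet $a$. Using Fact 5, choose $a_u$ to minimize the submodular function
$$\operatorname{cut}_{b_u}(a)+\tau\operatorname{ext}(a)\quad\text{subject to }u\in a\subseteq b_u.$$
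Comparison with $a=b_u$ gives
$$\operatorname{cut}_{b_u}(a_u)\le2s\tau+\eta\le\frac1{4M}.\tag{4}$$

Call $u$ *regular* if the crossing hyperedges inside $b_u$ weigh at most $\eta$. At most $q^5$ elements of $U$ are irregular.

For regular $u$, compare $a_u$ with its intersection with the side of $(S,V\setminus S)$ that contains $u$. Passing to the intersection raises $\operatorname{cut}_{b_u}$ by at most $\eta$. It removes from $\operatorname{ext}$ every external hyperedge that meets $a_u$ and lies wholly on the other side. By near-minimality, those hyperedges weigh at most $2\eta/\tau=4q^{-4}$.

Call $(a_u,a_{u'})$ a *split pair* if both sets come from the same $U$, both $u$ and $u'$ are regular, and $S$ separates $u$ from $u'$. A non-crossing hyperedge that meets both sets is external and lies on the side opposite to $u$ or to $u'$. Hence
$$\text{the non-crossing weight meeting both sets of a split pair is at most }8q^{-4}\le\rho/4.\tag{5}$$

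**Removing heavy split pairs.** Given a list $\mathcal K$ of pairs of sets, call a hyperedge *dead* if it meets both sets of some pair, and *live* otherwise. The *overlap* of two sets is the live weight that meets both.

For the analysis, start with $\mathcal K$ empty. While some split pair, from any $U$, has overlap at least $\rho/2$, append it. By (5), each step kills crossing weight at least $\rho/4$, so the final list has at most $4q^2$ pairs. For this list,

- every split pair has overlap less than $\rho/2$;
- the dead non-crossing weight is at most $32q^{-2}\le1/(4M)$.

The sets $a_u$ do not depend on $S$ or on $\mathcal K$. The algorithm can therefore try all lists of at most $4q^2$ pairs of them, and there are polynomially many such lists. Each overlap is a signed sum of at most $4\cdot3^{4q^2}$ values of $g$. Consider the run that uses the list just constructed.

**The excluded pattern.** Join $u,u'\in U$ if the estimated overlap of $a_u$ and $a_{u'}$ is at least $3\rho/4$. Take a maximal matching in this graph. Exclude the subset that consists of all unmatched elements and one endpoint of each matched edge.

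Suppose that $S\cap U$ equals this subset. Then $S$ separates every matched edge. Split pairs are not joined, so each matched edge has an irregular endpoint. Hence at most $2q^5$ elements are matched. At least $q^5\ge M+q$ elements are unmatched, and they all lie in $S$.

For these $u$, the sets $a_u\cap S$ are disjoint and nonempty. By cohesiveness, at least $q$ of them have $\operatorname{cut}_S(a_u\cap S)>1/M$. Subtracting (4) and the dead non-crossing weight shows that each such $a_u$ meets live external weight at least $1/(2M)$.

Over $q$ of these sets, the weights add up to at least $4s$, whereas the total external weight is at most $2s$. By the Bonferroni inequality, two of the sets have overlap at least $2s/\binom q2>\rho$. Their terminals are joined and unmatched, which contradicts maximality.

**Enumeration.** For $t=1,\dots,n$, list the subsets of $\{1,\dots,t\}$ that avoid the excluded pattern on every $d$-set $U\subseteq\{1,\dots,t\}$. Each list is obtained by extending and filtering the previous one.

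The Sauer–Shelah lemma [Sau72] states that a family of subsets of a $t$-set that misses a pattern on every $d$-set has at most $\sum_{i<d}\binom ti$ members. So every list has polynomial size, for every $\mathcal K$. For the list $\mathcal K$ constructed above, the final family contains $S$. Output the union of the final families over all $\mathcal K$. ∎

## C Proof of Claim 7

For disjoint sets $a_1,\dots,a_M$, define
$$\|\psi\|_*^2=\|\psi\|^2+\sum_i\|\Pi_{a_i}\psi\|^2.$$
We first show that averaging out the field is bounded in this norm, uniformly in $M$.

**Claim 14.** *Every square-integrable $\psi(m,x)$ satisfies $\|\Gamma\psi\|_*^2\le8\kappa^2\|\psi\|_*^2$.*

*Proof.* If $\beta=0$ then $\Gamma\psi=\psi$. Otherwise draw $y\sim N(\sqrt\beta\,\xi,I)$, and then draw $m\sim N(Jy/\sqrt\beta,\ J-J^2/\beta)$. This gives $(x,m)$ the correct law. The coordinates of $y$ are independent given $x$.

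We begin with an inequality valid for every $\kappa$-conditioned distribution:
$$\operatorname{Var}\chi(y)\le\kappa^2\,\mathbb E\operatorname{Var}(\chi(y)\mid x).\tag{6}$$
Let $m'$ be a copy of the field that is independent of $y$ given $x$. Given $m'$, the law of $x$ is a product measure. View it as $\kappa$-conditioned with matrix $\beta I$ and base measures proportional to $e^{-\beta\xi_v^2/2}\nu_v^{m'_v}$. Its field is then $\sqrt\beta\,y$. Two applications of Claim 13 give, for every $\phi(x)$,
$$\operatorname{Var}\phi\le\kappa^2\,\mathbb E\operatorname{Var}(\phi\mid m',y)\le\kappa^2\,\mathbb E\operatorname{Var}(\phi\mid y).$$
So conditional expectation from centered functions of $x$ to centered functions of $y$ has squared norm at most $1-\kappa^{-2}$. Its adjoint has the same norm, which proves (6).

For $0\le i\le M$, let $\Gamma_i$ be conditional expectation given $x$ and the coordinates of $y$ outside $a_1\cup\dots\cup a_i$. The operators $D_i=\Gamma_{i-1}-\Gamma_i$ are mutually orthogonal projections, and
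$$\sum_i\|D_i\psi\|^2\le\|\psi\|^2-\|\Gamma\psi\|^2.$$

Fix $i$. Let $\psi'=\psi-\Pi_{a_i}\psi$, which is a function of $m$ and $x_{V\setminus a_i}$. Let $Z$ consist of $x_{V\setminus a_i}$ and the coordinates of $y$ outside $a_1\cup\dots\cup a_i$. Integrating out $m$ given $y$, and then $y_{a_1},\dots,y_{a_{i-1}}$ given $x$, introduces no dependence on $x_{a_i}$. So $\chi=\Gamma_{i-1}\psi'$ is a function of $(Z,y_{a_i})$.

Given $Z$, the law of $x_{a_i}$ is $\mu(\cdot\mid x_{V\setminus a_i})$, which is $\kappa$-conditioned. By (6),
$$\|\chi-\mathbb E[\chi\mid Z]\|\le\kappa\|D_i\psi'\|.$$
The function $\Gamma\,\mathbb E[\chi\mid Z]$ does not depend on $x_{a_i}$, and $\Gamma\chi=\Gamma\psi'$. Hence $\|\Pi_{a_i}\Gamma\psi'\|\le\kappa\|D_i\psi'\|$. Returning to $\psi$,
$$\|\Pi_{a_i}\Gamma\psi\|\le\kappa\|D_i\psi\|+(\kappa+1)\|\Pi_{a_i}\psi\|.$$
Squaring and summing over $i$ proves the claim. ∎

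*Proof of Claim 7.* Choose $L\ge1$ with $(1-1/C)^{2L}\le1/(4N)$, and set
$$M=N+\lceil20NC(8\kappa^2)^L\rceil.$$
In the hypergraph of $F'$ we have $\operatorname{cut}(S)\le f_{F'}(\mathcal P^*)\le\Delta$. If $S$ is not cohesive, it therefore contains disjoint nonempty sets $a_1,\dots,a_M$ with $\sum_i\operatorname{cut}_S(a_i)\le\Delta$.

Refine $\mathcal P^*$ by splitting off these sets. The refinement has crossing weight at most $2\Delta$. By Theorem 3 there is a function $H$, additive over the refinement, such that $\phi=F'-H$ satisfies $\|\phi\|^2\le2C\Delta$. The function $H$ has no component that is cut by any $a_i$.

A hyperedge that does not cross $\mathcal P^*$ and meets $a_i$ either lies inside $a_i$, or lies inside $S$ and is cut by $a_i$. Hence
$$\|I_{\mathcal P^*}\phi\|_*^2\le2\|\phi\|^2+\Delta\le5C\Delta.$$
The projection $I_{\mathcal P^*}$ only deletes components, so it does not increase $\|\cdot\|_*$. By Claim 14, the function $\psi=T_{\mathcal P^*}^L\phi$ satisfies $\|\psi\|_*^2\le5C(8\kappa^2)^L\Delta$. By the choice of $M$, at least $N$ indices have $\|\Pi_{a_i}\psi\|^2\le\Delta/(4N)$.

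Finally, $\psi=G-H+T_{\mathcal P^*}^LR'$. For each of these indices, (2) gives
$$\deg(a_i)\le\|\Pi_{a_i}(G-H)\|^2\le2\|\Pi_{a_i}\psi\|^2+2\|T_{\mathcal P^*}^LR'\|^2\le\Delta/N.\qquad∎$$

## D Lemmas and Claims for Theorem 10

*Proof of Claim 8.* Refine $\mathcal P^*$ by splitting off the $k-1$ sets that form $A$. In the hypergraph of $G$, the refinement has crossing weight at most $t$. By Theorem 3 there is a function $H$, additive over both $\mathcal P^*$ and $\mathcal Q$, with $\|G-H\|^2\le Ct$.

Let $P$ be the projection onto the $\mathcal Q$-additive functions. Since $R\perp G-H$,
$$\delta_F(\mathcal Q)^2=\|R\|^2+\|G-H\|^2-\|P(F-H)\|^2.$$
This proves the bound on $\delta_F(\mathcal Q)$. Optimality gives $\delta_F(\mathcal Q)\ge\|R\|$, so $\|P(F-H)\|\le\|G-H\|$, and therefore $\|PR\|\le2\|G-H\|$. Every function of $x_{V\setminus A}$ is $\mathcal Q$-additive, so
$$\|\mathbb E[R\mid x_{V\setminus A}]\|^2\le4Ct.$$
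The same bound holds for $B$.

Since $A$ and $B$ lie in different parts, the space $L^2(x_{V\setminus A})+L^2(x_{V\setminus B})$ contains every $\mathcal P^*$-additive function. Hence $F^{A,B}=G+R'$, where $R'$ is the projection of $R$ onto this space, and $R'$ is orthogonal to the $\mathcal P^*$-additive functions.

Apply Claim 13 conditionally on the variables outside $A\cup B$. It gives $R'=\phi_1(x_{V\setminus A})+\phi_2(x_{V\setminus B})$ with $\|\phi_1\|^2+\|\phi_2\|^2\le\kappa\|R'\|^2$. By Cauchy–Schwarz,
$$\|R'\|^2=\langle R,\phi_1\rangle+\langle R,\phi_2\rangle\le\sqrt{8Ct}\,\sqrt\kappa\,\|R'\|.\qquad∎$$

*Proof of Claim 9.* Put $\sigma_j=4^{-j}\sigma$ and $c_j=200\cdot2^j$. Start with $B_0=b$ and $u_0=u$. At level $j$, use only hyperedges inside $B_j$, write $\operatorname{cut}$ for $\operatorname{cut}_{B_j}$, and proceed as follows.

1. For each $v\in B_j\setminus\{u_j\}$, minimize the cut within $\sigma_j/4$ over subsets of $B_j\setminus\{u_j\}$ that contain $v$. Retain the set if its cut, estimated within $\sigma_j/4$, is at most $3\sigma_j/2$. Let $K$ be $B_j$ minus all retained sets.
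2. Fix an order on $B_j\setminus K$. Let $r(v)$ be the weight of the hyperedges that meet $K$ and whose first element outside $K$ is $v$. Compute nonnegative estimates $\hat r(v)$ with total error at most $\sigma_j$. If $\sum_v\hat r(v)\le c_j\sigma_j$, return $K$.
3. Put $\zeta=\sigma_j/(4n)$. For each $v\in B_j\setminus K$, let $B(v)$ minimize $\operatorname{cut}(A)+\zeta|A|$ within $\zeta/2$, subject to $v\in A\subseteq B_j\setminus K$.
4. Draw $v$ from the distribution $p$ proportional to $\hat r$. Set $u_{j+1}=v$ and $B_{j+1}=B(v)$.

Abort if nothing has been returned by the end of level $\lfloor\log_2n\rfloor$.

Call level $j$ *good* if $u_j\in Z$, $\operatorname{cut}(Z\cap B_j)\le\sigma_j$, and $|B_j|\le2^{-j}n$. Level 0 is good.

At a good level, the set $B_j\setminus Z$ is feasible in step 1 for each of its elements. So all its elements lie in retained sets, and $u_j\in K\subseteq Z$. Each $v\in B_j\setminus K$ lies in a retained set, which avoids $K$ and has cut at most $2\sigma_j$. Hence $\operatorname{cut}(B(v))\le3\sigma_j$.

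For $Y\subseteq B_j\setminus K$ we have $\sum_{v\in Y}r(v)\le\operatorname{cut}(Y)$. If step 4 is reached, it follows that
$$p(B_j\setminus Z)\le2/c_j,\qquad p(B(v))\le4/c_j\ \text{ for all }v.$$

Suppose that $v\notin B(v')$ and $v'\notin B(v)$. Then $B(v)\setminus B(v')$ and $B(v')\setminus B(v)$ are feasible in step 3 for $v$ and $v'$. Hypergraph cuts satisfy $\operatorname{cut}(A\setminus A')+\operatorname{cut}(A'\setminus A)\le\operatorname{cut}(A)+\operatorname{cut}(A')$. So these replacements lower the sum of the two objectives by at least $2\zeta|B(v)\cap B(v')|$. That sum is within $\zeta$ of its minimum, so $B(v)$ and $B(v')$ are disjoint.

Now fix $z\in B_j$ and let $Y=\{v:z\in B(v)\}$. Any $v,v'\in Y$ satisfy $v\in B(v')$ or $v'\in B(v)$. Hence $p(Y)^2\le2p(Y)\cdot4/c_j$, that is,
$$\Pr[z\in B_{j+1}]\le8/c_j.$$
Each variable and each nonempty hyperedge therefore survives to the next level with probability at most $8/c_j$. By Markov's inequality, the cut condition fails at the next level with probability at most $32/c_j$, and the size condition with probability at most $16/c_j$. The condition $u_{j+1}\in Z$ fails with probability at most $2/c_j$. So all levels reached are good with probability at least $1-\sum_j50/c_j=1/2$.

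In that event the procedure returns, at the latest when $|B_j|=1$. Since $\sum_vr(v)=\operatorname{cut}_{B_j}(K)$, the returned set satisfies
$$\operatorname{cut}_b(K)\le\sum_{i<j}\operatorname{cut}_{B_i}(B_{i+1})+\operatorname{cut}_{B_j}(K)\le\sum_{i<j}3\sigma_i+(c_j+1)\sigma_j\le205\sigma.\qquad∎$$

*Proof of Theorem 10.* For each terminal $u$, let $Z_u\ni u$ be its set from the definition of $\lambda$. Let $\mathcal Z$ refine $\mathcal P^*$ by splitting off these $2N$ sets. Then
$$f_{F'}(\mathcal Z)\le2f_G(\mathcal Z)+2\|R'\|^2\le4N\lambda+2\Delta\le6\Delta.$$
Each minimization in step 2 of Algorithm 1 has a union of sets $Z_u$ as a feasible solution. So each cut found weighs at most $7\Delta$. Call a hyperedge *external* if no cell $b_u$ contains it. External hyperedges have $F'$-weight at most $7\ell\Delta$.

Define the *load* of $u$ as the sum of three quantities:

- the $F'$-weight of the hyperedges inside $b_u$ that cross $\mathcal Z$;
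- the $F'$-weight of the external hyperedges inside $Z_u$;
- the $R'$-weight of the nonempty hyperedges inside $Z_u$.

The cells are disjoint, and so are the sets $Z_u$. The loads therefore sum to at most $6\Delta+7\ell\Delta+\Delta\le14\ell\Delta$. Put $\sigma=28\ell\Delta/N$. At most $N/2$ terminals have load above $\sigma$, so each $U_i^*$ contains at least $k-1$ terminals of load at most $\sigma$. Step 4 chooses only such terminals with probability at least $N^{-2k}$.

For each of them, $\operatorname{cut}_{b_u}(Z_u\cap b_u)\le\sigma$. By Claim 9, with probability at least $4^{-k}$, all the calls in step 5 return sets $a_u\subseteq Z_u$ with $\operatorname{cut}_{b_u}(a_u)\le205\sigma$. Assume this.

A hyperedge cut by $a_u$ is either cut by $Z_u$ or lies inside $Z_u$. In the second case it lies inside $b_u$ or is external. Using $w_G\le2w_{F'}+2w_{R'}$ and $\lambda\le\Delta/N\le\sigma$, we get
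$$\deg(a_u)\le\lambda+410\sigma+2\sigma\le413\sigma.$$
Claim 8 now applies with $t=413k\sigma$. The choice of $N$ gives $8\kappa Ct\le\Delta/2$, which yields both conclusions. ∎

## E Proof of Proposition 11

Set Splitting asks for a two-coloring of a ground set in which no set of a given nonempty family is monochromatic. It is NP-complete when the sets have size two or three [GJ79].

For each element $i$, create a variable $y_i$. For each set $D$ in the family and each $i\in D$, create a variable $x_{D,i}=g_D+\sigma z_{D,i}$. Here all $y_i,g_D,z_{D,i}$ are independent standard Gaussians, $n$ is the number of variables, and $\sigma=n^{-2/\alpha}$. The covariance has spectrum in $[\sigma^2,4]$, so we may take $\kappa=4/\sigma^2$.

Let $x_D$ be one fixed variable of the form $x_{D,i}$, and define
$$F=\sum_iy_i\sum_Dh_{i,D},\qquad h_{i,D}=\begin{cases}\cos(x_{D,i}/\sigma)&i\in D,\\x_D&i\notin D.\end{cases}$$

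Given a bipartition $\mathcal P$, let $X_i$ be the $x$-variables on the side of $y_i$. The function $\sum_{i,D}y_i\,\mathbb E[h_{i,D}\mid X_i]$ is additive. Its residual is orthogonal to the functions of either side, because the $y_i$ are centered and independent of all other variables. Variables belonging to different sets $D$ are independent, so
$$\delta_F(\mathcal P)^2=\sum_{i,D}\mathbb E\operatorname{Var}(h_{i,D}\mid X_i).$$

Suppose a valid coloring exists. Place $y_i$ and all $x_{D,i}$ according to the color of $i$. Both sides then hold a variable of every $D$. Each term above is at most $2\sigma^2$, so $\delta_2(F)\le\sigma n$. It follows that $\kappa^{1/2-\alpha}\delta_2(F)\le2n^{-3}$.

Conversely, suppose that $\delta_F(\mathcal P)^2<1/6$. For a standard Gaussian $z$ and any $\theta$,
$$\operatorname{Var}\cos(\theta+z)=\tfrac12(1-e^{-1})(1-e^{-1}\cos2\theta)>1/6.$$
So every $x_{D,i}$ is on the side of $y_i$. In particular, each side contains some $y_i$. If that side held no variable of some $D$, then $i\notin D$ and the term for $(i,D)$ would be at least 1. Hence the sides of the $y_i$ give a valid coloring.

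Finally, $\|F\|_4=O(n^2)$ and $\kappa=\operatorname{poly}(n)$, and $F$ can be evaluated to polynomially many bits in polynomial time. Rescale $F$, run the assumed algorithm with an inverse-polynomial $\varepsilon$, and check the resulting coloring. This decides Set Splitting in randomized polynomial time with one-sided error. ∎
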